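# The Exact Price of Counterfactual Safety under Controlled Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-three-worlds algorithms combine near-constant regret to a baseline with $\tilde O(\sqrt T)$ adversarial regret and polylogarithmic stochastic regret. Hu, Cai and Vlatakis-Gkaragkounis give such a guarantee under *controlled adaptivity*, where mean losses react to the history by at most $E=C_E\sqrt T$ in total. Their baseline is scored on the losses that the learner provoked. We ask whether the guarantee can be strengthened to cover the loss that the baseline would have incurred had it been deployed.

It cannot, and we determine the price. A learner with counterfactual baseline regret at most $B$ has regret at least
$$\psi=E\ln(E/B)-E+B,$$
up to lower-order terms, on **every** i.i.d. instance where the baseline is suboptimal. This holds even if the learner knows the instance. One randomized algorithm attains $\psi$ to leading order on all such instances with a unique best arm, and has regret $\psi+O(\sqrt{T\log(AT)})$ against every adversary when $B\ge1$. For polylogarithmic $B$, the optimal regret is therefore $(\frac12+o(1))C_E\sqrt T\ln T$ in both worlds. Private randomness and a known horizon are both necessary.

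## 1 Introduction

In prediction with expert advice, a learner chooses a distribution $\mu^t$ over $A$ arms and then observes a loss vector $c^t\in[0,1]^A$. Its regret to a fixed strategy $\mu$ is
$$\mathcal R(\mu)=\mathbb E\sum_{t=1}^T\langle c^t,\mu^t-\mu\rangle .$$

Hu, Cai and Vlatakis-Gkaragkounis [1] ask one learner to meet three goals. For fixed $A$, their COMPASS-Hedge has regret $O(\log^2T)$ to a trusted baseline $\mu^c$, adversarial regret $O(\sqrt T\log^2T)$, and regret $O(\log^2T/\Delta)$ on i.i.d. losses with gap $\Delta$. They also introduce a new adversary model, motivated by the impossibility of sublinear policy regret against unrestricted adversaries [9]. Their adversary may remember everything, but the total size of its reaction is at most $E=C_E\sqrt T$. An appendix allows $E=C_ET^\gamma$ and asks how much adaptivity is compatible with safety.

**The Counterfactual Challenge.** When the environment reacts, $\mathcal R(\mu^c)$ no longer measures the harm done by replacing the baseline. If leaving $\mu^c$ makes every arm slightly worse, $\mathcal R(\mu^c)$ does not register the change. The harm is measured by the policy regret to the baseline,
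$$\mathcal C(\mu^c)=(\text{expected loss of the learner})-(\text{expected loss when }\mu^c\text{ is played throughout}).$$
Existing guarantees give only $\mathcal C(\mu^c)\le E+\tilde O(1)$. At $E=C_E\sqrt T$, unprotected Hedge achieves the same order.

> *Under controlled adaptivity, can counterfactual baseline regret be kept constant, and what does that cost in the other two worlds?*

**Technical Bottleneck.** Existing safe algorithms start with a small step away from the baseline and enlarge it as gains accumulate. Here an arbitrarily small step can provoke the whole reaction. Moreover, controlled adaptivity restricts only conditional *means*. Once the learner moves, the adversary may change all variances and correlations, so the actual and counterfactual loss sequences need not be close.

**Our Contributions.**

- **A lower bound on every instance.** Counterfactual safety $B$ forces stochastic regret about $\psi$, whatever the gaps are (Theorem 4.1). So the counterfactual version of the three-world guarantee is impossible.
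- **A matching algorithm.** One algorithm, DEPART, pays $\psi$ with leading constant one in both worlds. The number of arms enters only the error terms (Theorem 4.2).
- **Necessary resources.** Deterministic learners and horizon-free learners cannot improve on $(1-o(1))E$ without linear regret. Safety with probability $1-\delta$ over the learner's seed costs order $E/\delta$ (Theorem 4.4).

*Table 1. The case $E=C_E\sqrt T$ with $A$ fixed. The last column is for a fixed instance with a unique best arm and a suboptimal baseline.*

| Learner | Counterfactual baseline regret | Adversarial regret | Stochastic regret |
|---|---|---|---|
| Anytime Hedge [8] | $O(\sqrt T)$ | $O(\sqrt T)$ | $O(1)$ |
| COMPASS-Hedge [1] | $(1+o(1))E$ | $O(\sqrt T\log^2T)$ | $O(\log^2T)$ |
| DEPART | $\le1$ | $(\frac12+o(1))E\ln T$ | $(\frac12+o(1))E\ln T$ |
| Any learner | if $\le\operatorname{polylog}T$ | $\ge(\frac12-o(1))E\ln T$ | $\ge(\frac12-o(1))E\ln T$ |

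**Technical Innovation.** The upper bound has three parts.

1. *Random departure.* The learner follows the baseline exactly until a secret time. The probability of having left grows geometrically, and the gains of early departures pay for later ones.
2. *Tracking peak advantages.* After departure, a Prod-type routine collects a soft maximum of the arms' peak advantages over the baseline.
3. *Comparing the two runs.* The routine's loss bound is concave, so only mean losses matter for it. This lets us compare the actual run with the counterfactual run while charging $E$ only once.

## 2 Related work and motivating scenarios

**Baseline Safety.** Even-Dar et al. [4] obtained constant regret to a fixed mixture with near-$\sqrt T$ regret to the best expert. They also showed that $O(\sqrt T)$ regret to the best expert forces $\Omega(\sqrt T)$ regret to the average. Later work treats a general benchmark algorithm [5], the exact two-expert frontier [6], stochastic adaptivity [1], and bandit feedback [2, 3, 7]. All of these score the baseline on the realized losses. Our lower bounds concern a stronger requirement and do not contradict them.

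**Policy Regret.** Arora, Dekel and Tewari [9] introduced policy regret and proved a linear lower bound using an adversary that punishes the learner's first action. Our lower bounds borrow this punishment device. Scaling their example gives worst-case policy regret $\Omega(E)$, but gives no trade-off with baseline safety and no bound on i.i.d. instances. Arora et al. [10] show that external and policy regret can be incompatible. To our knowledge, the trade-off studied here has not been determined before.

**Ideas Taken from Earlier Work.** Without noise and with one alternative arm, choosing when to depart is a ski-rental problem with purchase price $E$. The exponential threshold is due to Karlin et al. [11], and related trade-offs appear in [12, 13]. We do not claim that calculation as new. Our contribution is that it gives the exact leading term for arbitrary learners, many arms and adaptively chosen noise.

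Financing aggression by past gains comes from [4]. Our tracking routine combines Prod [14] with a discrete analogue of Azéma–Yor martingales [15]; see [16] for lookback guarantees in betting. Our outer layer combines the benchmark device of [5] with the multiple learning rates of [17, 18], and its stochastic analysis follows [17].

**Motivating Scenarios.** A fund that stops tracking its index may attract traders who worsen its prices on every asset. A changed moderation filter may prompt evasion that degrades every classifier. In both cases the operator wants to compare with the outcome of having changed nothing.

## 3 Preliminaries and problem setup

**Notation.** Let $A,T\ge2$. We write $\Delta_A$ for the simplex, $e_a$ for its vertices, $\mathbf 1$ for the all-ones vector, and $[z]_+=\max\{z,0\}$. Intervals of rounds contain only integers. The baseline $\mu^c\in\Delta_A$ is arbitrary. The *advantage* of arm $a$ in round $t$ is
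$$x_t(a)=\langle c^t,\mu^c-e_a\rangle\in[-1,1].$$

**Protocol.** An environment is a sequence of Markov kernels that draw $c^t$ given the history $h_{t-1}=(\mu^1,c^1,\dots,\mu^{t-1},c^{t-1})$. The mean of $c^t(a)$ given history $h$ is $m_t(a\mid h)$. The learner chooses $\mu^t$ from $h_{t-1}$ and a private random seed. The environment may know the algorithm and sees the past mixed strategies, but does not see the seed.

### 3.1 Performance metrics

As in [1], let
$$\mathcal R_{\rm pseudo}=\max_\mu\mathcal R(\mu),\qquad \mathcal R_{\rm exp}=\mathbb E\max_a\sum_t\langle c^t,\mu^t-e_a\rangle\ \ge\ \mathcal R_{\rm pseudo}.$$

**Definition 3.1 (Counterfactual regret).** Let $\mathbb E^\mu$ denote expectation when $\mu$ is played in every round. Set
$$\mathcal C(\mu)=\mathbb E\sum_t\langle c^t,\mu^t\rangle-\mathbb E^\mu\sum_t\langle c^t,\mu\rangle,\qquad \mathcal R_{\rm policy}=\sup_{\mu\in\Delta_A}\mathcal C(\mu).$$
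We abbreviate $\mathbb E^{\mu^c}$ to $\mathbb E^c$ and call this the *baseline run*.

### 3.2 Model assumptions

**Definition 3.2 (Controlled adaptivity).** An environment is *$E$-controlled* if there are deterministic $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t\le E$ and
$$|m_t(a\mid h)-m_t(a\mid h')|\le\varepsilon_t\quad\text{for all }t,a,h,h'.$$
A learner is *$(B,E)$-safe* if $\mathcal C(\mu^c)\le B$ in every $E$-controlled environment.

Assumption A1 of [1] and its extension require $\sum_{t\in I}\varepsilon_t\le C_E|I|^\gamma$ on every interval, with $\gamma=1/2$ in A1. This implies Definition 3.2 with $E=C_ET^\gamma$. Our lower bounds use only $\varepsilon_t=E/T$, which meets the interval condition. So all our results hold under either definition.

Put $\underline m_t(a)=\inf_hm_t(a\mid h)$. Under any learner, the conditional mean of $c^t(a)$ lies in $[\underline m_t(a),\underline m_t(a)+\varepsilon_t]$. Hence
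$$|\mathcal C(\mu)-\mathcal R(\mu)|\le E. \tag{1}$$

**Stochastic Instances.** An instance is a law $\nu$ on $[0,1]^A$, sampled i.i.d., with mean $\bar c$. Its *baseline gap* is $g=\langle\bar c,\mu^c\rangle-\min_a\bar c(a)$. If the best arm $a^\star$ is unique, $\Delta$ is the smallest gap of another arm.

The *constant instance* $\nu_0$ gives loss 0 to one arm with $\mu^c(a)\le1/2$ and loss 1 to all others. It has $g\ge1/2$.

Throughout, $0<B\le E\le T$ and
$$\psi=E\ln\frac EB-E+B=\int_B^E\ln\frac uB\,du,\qquad \Lambda=\left\lceil\ln\frac{A(T+10)^2}{\min\{B,1\}}\right\rceil .$$

## 4 Our results

### 4.1 Algorithm description and intuition

**Epochs.** Let $I_1=(0,16\Lambda]$ and $I_j=(4^j\Lambda,4^{j+1}\Lambda]$ for $j\ge2$. Cut these off at $T$ and discard empty epochs. Epoch $j$ has rate $\eta_j=2^{-j-1}$, and $\eta(t)$ is the rate in round $t$. Directly from the definitions,
$$\eta_j^2|I_j|\le\Lambda,\qquad \frac1{\eta(t)}\le2\sqrt{t/\Lambda}\ \text{ for }t>16\Lambda,\qquad \sum_j\frac{2e^{-\Lambda}}{\eta_j}\le1. \tag{2}$$

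**Peak advantages.** For a block $I=(s,s']$ inside an epoch of rate $\eta$, a prior $p\in\Delta_A$, and $\kappa,d\ge0$, define
$$S_I^{\kappa,d}(a)=\Big[\max_{s\le t\le s'}\sum_{r=s+1}^t\big(\eta x_r(a)-\kappa\eta^2\big)-d\Big]_+,\qquad G_I^{\kappa,d}(p)=\frac1\eta\ln\sum_ap(a)\,e^{S_I^{\kappa,d}(a)}.$$

**Credit and fee.** Set $Y_0=0$. For $t$ in an epoch $(s_j,s_j']$, the *credit* is
$$Y_t=Y_{s_j}+G^{4,2\Lambda}_{(s_j,t]}(\mathrm{unif}).$$
Each $S(a)$ is nondecreasing in $t$ and grows by at most $\eta$ per round. So $y_t=Y_t-Y_{t-1}$ lies in $[0,1]$. The *fee* for departing after round $s<T$ is
$$F_s=E+2+2/\eta(s+1).$$

**The routine TRACK$(I,p,d)$.** Start with exposures $\alpha(a)=e^{-d}$ and weights $v(a)=p(a)$. In each round $t\in I$, propose
$$\hat\mu^t=\mu^c+\sum_a\frac{v_t(a)}{\sum_bv_t(b)}\,\alpha_t(a)\,(e_a-\mu^c)\in\Delta_A .$$
Then update
$$v_{t+1}(a)=v_t(a)\big(1+\eta\alpha_t(a)x_t(a)\big),\qquad \alpha_{t+1}(a)=\min\big\{1,\ \alpha_t(a)(1+\eta x_t(a)-\eta^2)\big\}.$$

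**Algorithm DEPART** (input: $\mu^c,T,E,B$).

1. **Wait.** Draw $U$ uniformly from $(0,1)$. Set
$$\pi_0=B/F_0,\qquad \pi_s=\min\{1,\ \pi_{s-1}(1+y_s/F_s)\}.$$
Let $\tau$ be the first $s\in\{0,\dots,T-1\}$ with $\pi_s\ge U$, or $T$ if there is none. Play $\mu^c$ in rounds $1,\dots,\tau$.

2. **Track.** If $\tau<T$, let $(s_j,s_j']$ be the epoch containing $\tau+1$. Run TRACK$((\tau,s_j'],p,0)$ with $p(a)\propto\exp S^{4,2\Lambda}_{(s_j,\tau]}(a)$. On each later epoch $I$, run TRACK$(I,\mathrm{unif},\Lambda)$.

3. **Play.** Let $K=\lceil\log_2T\rceil$, let $\lambda_k=2^{-k}$ for $1\le k\le K$, and set $w_{\tau+1}(a,k)=1/(AK)$. In each round $t>\tau$, play and update
$$\mu^t=\frac{\hat\mu^t+\sum_{a,k}\lambda_kw_t(a,k)e_a}{1+\sum_{a,k}\lambda_kw_t(a,k)},\qquad w_{t+1}(a,k)=w_t(a,k)\big(1+\lambda_k\langle c^t,\mu^t-e_a\rangle\big).$$

**Intuition.** A learner that departs after round $s$ pays at most $F_s$. In expectation, it then earns the credit that the baseline run accumulates after $s$. The rule for $\pi_s$ admits only as many new departures as earlier ones can pay for. Step 3 supplies ordinary regret bounds after departure and costs at most one unit of loss.

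### 4.2 Main results

**Theorem 4.1 (Lower bound on every instance).** *Let $\nu$ have baseline gap $g>0$, and suppose $N=\lceil(\psi+E)/g\rceil\le T$. Every $(B,E)$-safe learner, even one designed for $\nu$, satisfies on $\nu$*
$$\mathcal R_{\rm pseudo}\ \ge\ \psi-\Big(1+\frac{EN}T\Big)\ln\frac EB .$$
*The supremum of its policy regret over $E$-controlled environments is at least*
$$\psi+E-\Big(1+\frac{EN}T\Big)\ln\frac{eE}B .$$

**Theorem 4.2 (Guarantees of DEPART).**

- **Safety.** *DEPART is $(B,E)$-safe.*
- **Adversarial regret.** *In every environment, $\mathcal R_{\rm exp}\le\psi+40\sqrt{T\Lambda}$. In every $E$-controlled environment, $\mathcal R_{\rm policy}\le\psi+E+40\sqrt{T\Lambda}$.*
- **Stochastic regret.** *On every instance with a unique best arm and $g>0$,*
$$\mathcal R_{\rm pseudo}\le\psi+O\Big(\sqrt{\frac{\psi\Lambda}g}+\frac\Lambda g+\frac\Lambda\Delta\Big),$$
*with a universal constant. If $g=0$, then $\mathcal R_{\rm pseudo}\le B$.*

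**Corollary 4.3 (The exact frontier).** *Fix $A$, $\mu^c$, $C_E>0$ and $\gamma,b\in(0,1)$. Let $E=C_ET^\gamma$, $1\le B\le bE$ and $T\to\infty$. Among $(B,E)$-safe learners:*

1. *On each fixed instance with a unique best arm and $g>0$, the optimal pseudo-regret is $(1+o(1))\psi$.*
2. *Suppose $\gamma>1/2$, or $\gamma=1/2$ and $B\le T^{1/2-\Omega(1)}$. Over $E$-controlled environments, the minimax pseudo-regret and expected regret are $(1+o(1))\psi$. The minimax policy regret is $(1+o(1))(\psi+E)$.*

*DEPART attains all these values simultaneously.*

**Remark 4.1 (How far COMPASS-Hedge can be improved).** By part 1, a learner with regret $o(E)$ on even one such instance has worst-case $\mathcal C(\mu^c)\ge(1-o(1))E$. By (1), the guarantees of [1] give $\mathcal C(\mu^c)\le E+O(\log^2T)$. So the counterfactual safety of COMPASS-Hedge cannot be improved by any constant factor while keeping a fast stochastic rate.

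**Remark 4.2 (Both kinds of safety).** A variant of DEPART also has $\sum_t\langle c^t,\mu^t-\mu^c\rangle\le2$ on every loss sequence. It satisfies Theorem 4.2 with $O(\Lambda^2)$ in place of $\Lambda$ (Appendix A.6).

Call a learner *$(B,E,\delta)$-safe* if, in each $E$-controlled environment, freezing its seed gives a deterministic learner with $\mathcal C(\mu^c)\le B$ with probability at least $1-\delta$.

**Theorem 4.4 (Randomness, horizon and confidence).**

1. *A deterministic learner with regret $R<T/2$ on $\nu_0$ has $\mathcal C(\mu^c)\ge E\big(1-\frac{2R+1}T\big)-1$ in some $E$-controlled environment.*
2. *Let $\gamma\in(0,1)$. Suppose a learner does not depend on $T$ and is $(B_T,C_ET^\gamma)$-safe at every horizon $T$. Put $b=\liminf_T B_T/(C_ET^\gamma)$. Then $\mathcal R_{\rm pseudo}\ge(1-b)gT$ for every $T$ and every instance with $g>0$.*
3. *Let $E\ge4$, $B<E/4$ and $0<\delta\le1/2$. Every $(B,E,\delta)$-safe learner has regret at least $\frac1{128}\min\{E/\delta,T\}$ on $\nu_0$. Some $(B,E,\delta)$-safe learner has $\mathcal R_{\rm exp}=O\big((E+\sqrt{T\Lambda})/\delta\big)$ in every environment.*

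### 4.3 Analysis and proof sketch

Complete proofs are in Appendix A.

**Step 1: Improvement Must Be Financed.** At any round, the adversary can end the i.i.d. stream and penalize all arms in proportion to the learner's last improvement. On an instance $\nu$ with $g>0$, put
$$\beta_t=[\langle\bar c,\mu^c-\mu^t\rangle]_+/g\in[0,1],\qquad q_t=\mathbb E\beta_t .$$

**Lemma 4.1.** *A $(B,E)$-safe learner satisfies $E(1-n/T)\,q_n\le B+g\sum_{t\le n}q_t$ for all $n\le T$.*

So $q_n$ starts at no more than about $B/E$ and grows at exponential rate at most about $g/E$. Summing $g(1-q_n)$ gives Theorem 4.1.

**Step 2: Pathwise Bounds after Departure.**

**Lemma 4.2.** *On every loss sequence, TRACK$(I,p,d)$ satisfies*
$$\sum_{t\in I}\langle c^t,\mu^c-\hat\mu^t\rangle\ge G_I^{3,d}(p)-e^{-d}/\eta .$$

**Lemma 4.3.** *On every loss sequence, Step 3 of DEPART satisfies*
$$\sum_{t>\tau}\langle c^t,\mu^t-\hat\mu^t\rangle\le1,\qquad \max_a\sum_{t>\tau}\langle c^t,\mu^t-e_a\rangle\le3\sqrt{T\Lambda}.$$
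*On an instance with a unique best arm, $\mathbb E\sum_{t>\tau}\langle c^t,\mu^t-e_{a^\star}\rangle\le8\Lambda/\Delta$.*

**Step 3: Comparing the Two Runs.** This is the main step. For $d=0$, its error is $2/\eta$ with no logarithmic factor. That is what gives the exact constant at $\gamma=1/2$.

**Lemma 4.4 (Transfer).** *Fix $I,p,d$. Let $\mathbb P$ and $\mathbb P'$ be two laws of the losses on $I$. Suppose that under each, the conditional mean of $c^t(a)$ given the past lies in $[\underline m_t(a),\underline m_t(a)+\varepsilon_t]$. Then TRACK$(I,p,d)$ satisfies*
$$\mathbb E'\sum_{t\in I}\langle c^t,\hat\mu^t\rangle\le\mathbb E\Big[\sum_{t\in I}\langle c^t,\mu^c\rangle-G_I^{4,2d}(p)\Big]+\sum_{t\in I}\varepsilon_t+\frac{2e^{-d}}\eta .$$

**Lemma 4.5 (Cost of departing).** *Replace the rule in Step 1 by any $\tau\le T$ that is a stopping time given the seed. In every $E$-controlled environment,*
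$$\mathcal C(\mu^c)\le\mathbb E^c\big[\mathbb 1\{\tau<T\}\,(F_\tau-Y_T+Y_\tau)\big].$$

**Step 4: The Cost of Waiting.** Let $X_t=\max_a\sum_{r\le t}x_r(a)$ and $\Theta=[\ln(U/\pi_0)]_+$.

**Lemma 4.6.** *On every loss sequence, $X_t\le Y_t+28\sqrt{\Lambda t}$ for all $t$, and DEPART has $X_\tau\le E\Theta+34\sqrt{\Lambda\tau}$. Moreover, $E\cdot\mathbb E\Theta\le\psi+10$.*

Adding the regret before and after departure gives the regret bounds of Theorem 4.2.

## 5 Future work

For $\gamma<1/2$ we determine the stochastic constant but not the adversarial one, because $\sqrt{T\Lambda}$ then dominates $\psi$. We have not optimized the error terms in Theorem 4.2. Our lower bounds also use a reaction that persists until the horizon, as controlled adaptivity permits. The frontier for adversaries that are both controlled and memory-bounded remains open, as does the frontier under bandit feedback.

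## References

[1] T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Learning safely without knowing the world: COMPASS-Hedge. arXiv:2603.22348, 2026.

[2] T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.

[3] T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Three worlds for the price of a logarithm. arXiv:2610.36245, 2026.

[4] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning* 72, 2008.

[5] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

[6] W. Koolen. The Pareto regret frontier. *NeurIPS*, 2013.

[7] A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. *ICML*, 2025.

[8] J. Mourtada, S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR* 20, 2019.

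[9] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*, 2012.

[10] R. Arora, M. Dinitz, T. Marinov, M. Mohri. Policy regret in repeated games. *NeurIPS*, 2018.

[11] A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11, 1994.

[12] R. Kumar, M. Purohit, Z. Svitkina. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

[13] A. Wei, F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. *NeurIPS*, 2020.

[14] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.

[15] J. Azéma, M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

[16] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters* 81, 2011.

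[17] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[18] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

## Appendix A Proofs

We use three standard facts.

- For $z\ge-1/2$, we have $\ln(1+z)\ge z-z^2$.
- *Hoeffding's lemma:* if $Z\in[-1,1]$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/2}$.
- *Ville's inequality:* a nonnegative supermartingale started at 1 reaches $z>0$ with probability at most $1/z$.

### A.1 The lower bound: Lemma 4.1 and Theorem 4.1

> **Proof Strategy.** For each $n$ we build an environment that agrees with $\nu$ through round $n$. Safety in these environments constrains the learner on $\nu$ itself.

*Proof of Lemma 4.1.* Draw $c^1,\dots,c^n$ from $\nu$, and set $c^t=(E/T)\beta_n\mathbf 1$ for $t>n$. Since $\beta_n\in[0,1]$ is a function of $\mu^n$, this environment is $E$-controlled with $\varepsilon_t=E/T$.

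In the baseline run, $\beta_n=0$. In the learner's run, the first $n$ rounds have the same law as on $\nu$. Hence
$$B\ge\mathcal C(\mu^c)=\sum_{t\le n}\mathbb E\langle\bar c,\mu^t-\mu^c\rangle+\frac ET(T-n)q_n\ge-g\sum_{t\le n}q_t+E\Big(1-\frac nT\Big)q_n .\qquad\square$$

This adversary need not detect tiny deviations. With two arms and a pure baseline, $\beta_n$ is simply the probability of choosing the other arm in round $n$. Reacting to that one sampled action gives the same inequality.

*Proof of Theorem 4.1.* On $\nu$, round $t$ contributes at least $g(1-q_t)\ge0$ to the pseudo-regret. Put
$$R_N=g\sum_{n\le N}(1-q_n),\qquad D=E(1-N/T)-1 .$$
It suffices to prove
$$R_N\ge\psi-(E-D)\ln(E/B). \tag{3}$$
If $D\le B$, the right side is nonpositive, because $\psi\le(E-B)\ln(E/B)$. So assume $D>B$.

Let $W_n=B+g\sum_{t\le n}q_t$. For $n\le N$, Lemma 4.1 gives $(D+1)q_n\le W_{n-1}+gq_n$. Since $g\le1$, it follows that $q_nD\le W_{n-1}$.

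Define $f(w)=\int_w^\infty[D/u-1]_+\,du$. The integrand is nonincreasing, so
$$f(W_{n-1})-f(W_n)\le gq_n\,[D/W_{n-1}-1]_+\le g(1-q_n).$$
Summing gives $R_N\ge f(B)-f(W_N)$. There are two cases.

- If $W_N\ge D$, then $f(W_N)=0$. So $R_N\ge f(B)=\int_B^D\ln(u/B)\,du$, which implies (3).
- If $W_N<D$, then $R_N=gN+B-W_N>gN-E\ge\psi$.

For policy regret, take any $\mu\in\Delta_A$ with $\mathbb P(\mu^1=\mu)=0$. Use $\nu$ for $N$ rounds, and then set $c^t=(E/T)\,\mathbb 1\{\mu^1\ne\mu\}\,\mathbf 1$. This environment is $E$-controlled, and
$$\mathcal C(\mu)\ge R_N-N\big(\langle\bar c,\mu\rangle-\min_a\bar c(a)\big)+E(1-N/T).$$
The law of $\mu^1$ has countably many atoms, so $\mu$ can be taken arbitrarily close to a best arm. Now apply (3). $\square$

### A.2 Pathwise bounds: Lemmas 4.2 and 4.3

> **Proof Strategy.** Whenever an arm's exposure is clipped at 1, the clipped amount is a gain that TRACK keeps. These amounts add up to at least the arm's peak advantage.

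*Proof of Lemma 4.2.* Write $I=(s,s']$. Fix an arm and omit it from the notation. Put $u_t=\eta x_t-\eta^2$. Since $\eta\le1/4$, we have $|u_t|\le5\eta/4<1/2$, and therefore $\ln(1+u_t)\ge\eta x_t-3\eta^2$.

Let
$$\zeta_t=\ln\frac{\alpha_t(1+u_t)}{\alpha_{t+1}}\ge0 .$$
For each $t\in I$, telescoping and $\alpha_{t+1}\le1$ give
$$\sum_{r=s+1}^t\zeta_r=-d+\sum_{r=s+1}^t\ln(1+u_r)-\ln\alpha_{t+1}\ge\sum_{r=s+1}^t(\eta x_r-3\eta^2)-d .$$
All $\zeta_t$ are nonnegative, so $\sum_{t\in I}\zeta_t\ge S_I^{3,d}$.

If $\zeta_t>0$, then $\alpha_{t+1}=1$. Using $\ln z\le z-1$ in that case, we always have $\zeta_t\le\alpha_t(1+u_t)-\alpha_{t+1}$. Consequently
$$\zeta_t+\alpha_{t+1}-\alpha_t\le\eta\alpha_tx_t-\eta^2\alpha_t\le\ln(1+\eta\alpha_tx_t).$$
Summing over $I$ yields $v_{s'+1}(a)\ge p(a)\exp\big(S_I^{3,d}(a)-e^{-d}\big)$ for every arm.

The total weight $V_t=\sum_av_t(a)$ starts at 1 and satisfies $V_{t+1}=V_t(1+\eta\langle c^t,\mu^c-\hat\mu^t\rangle)$. Thus
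$$\eta\sum_{t\in I}\langle c^t,\mu^c-\hat\mu^t\rangle\ge\ln V_{s'+1}\ge\eta\,G_I^{3,d}(p)-e^{-d}.\qquad\square$$

*Proof of Lemma 4.3.* The definition of $\mu^t$ gives $\sum_{a,k}\lambda_kw_t(a,k)(\mu^t-e_a)=\hat\mu^t-\mu^t$. Hence
$$0<\sum_{a,k}w_{T+1}(a,k)=1+\sum_{t>\tau}\langle c^t,\hat\mu^t-\mu^t\rangle\le1+T .$$
This proves the first claim.

Write $r_t(a)=\langle c^t,\mu^t-e_a\rangle$. Each single weight is at most $1+T$, and $\ln(AK(1+T))\le\Lambda$. Taking logarithms gives, for all $a$ and $k$,
$$\sum_{t>\tau}r_t(a)\le\frac\Lambda{\lambda_k}+\lambda_k\sum_{t>\tau}r_t(a)^2. \tag{4}$$
The second claim is trivial if $\Lambda\ge T$. Otherwise use (4) with $\lambda_k\in(\frac12\sqrt{\Lambda/T},\sqrt{\Lambda/T}\,]$.

For the third claim, note that the event $\{t>\tau\}$ is determined before $c^t$ is drawn. Given the past and the seed, $r_t(a^\star)$ has mean at least $\Delta(1-\mu^t(a^\star))$. Also $r_t(a^\star)^2\le1-\mu^t(a^\star)$. So $R'=\mathbb E\sum_{t>\tau}r_t(a^\star)$ satisfies
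$$R'\le\Lambda/\lambda_k+(\lambda_k/\Delta)R'.$$
If $\Delta\ge2/T$, choose $\lambda_k\in(\Delta/4,\Delta/2]$ to get $R'\le8\Lambda/\Delta$. Otherwise $R'\le T<2/\Delta$. $\square$

### A.3 Comparing the two runs: Lemmas 4.4 and 4.5

> **Proof Strategy.** We compare both runs with one deterministic number, $\Phi(\underline m)$. Concavity handles the noise in the learner's run. The extra drift in the credit absorbs the noise in the baseline run.

*Proof of Lemma 4.4.* Write $I=(s,s']$. For any sequence $z=(z_t)_{t\in I}$ in $\mathbb R^A$, let $L(z)=\sum_{t\in I}\langle z_t,\mu^c\rangle$. Let $S^{\kappa,d}(a;z)$ denote $S_I^{\kappa,d}(a)$ computed from $z$. Define
$$H_a(z)=L(z)-\frac{S^{3,d}(a;z)}\eta,\qquad \Phi(z)=-\frac1\eta\ln\sum_ap(a)e^{-\eta H_a(z)}.$$
Expanding the definition,
$$H_a(z)=\min\Big\{L(z),\ \min_{s\le t\le s'}\Big(\frac d\eta+\sum_{r=s+1}^t(z_r(a)+3\eta)+\sum_{r=t+1}^{s'}\langle z_r,\mu^c\rangle\Big)\Big\}.$$
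This is a minimum of affine functions whose coefficients in each round form a probability vector. So $H_a$ is concave and coordinatewise nondecreasing. Adding $\varepsilon_t\mathbf 1$ to each $z_t$ increases it by exactly $\sum_{t\in I}\varepsilon_t$. The soft minimum $\Phi$ inherits all three properties.

**Under $\mathbb P'$.** Lemma 4.2 says that $\sum_{t\in I}\langle c^t,\hat\mu^t\rangle\le\Phi(c)+e^{-d}/\eta$. By Jensen's inequality and monotonicity,
$$\mathbb E'\sum_{t\in I}\langle c^t,\hat\mu^t\rangle\le\Phi(\mathbb E'c)+\frac{e^{-d}}\eta\le\Phi(\underline m)+\sum_{t\in I}\varepsilon_t+\frac{e^{-d}}\eta . \tag{5}$$

**Under $\mathbb P$.** Let $m_t\ge\underline m_t$ be the random conditional mean of $c^t$, and let $\bar x_t(a)=\langle m_t,\mu^c-e_a\rangle$. Put
$$\xi_a=\max_{s\le t\le s'}\sum_{r=s+1}^t\big(\eta(x_r(a)-\bar x_r(a))-\eta^2\big).$$
By Hoeffding's lemma with $\lambda=2\eta$, the exponential of twice this partial sum is a supermartingale. Ville's inequality gives $\mathbb P(\xi_a\ge u)\le e^{-2u}$. Therefore
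$$\mathbb Ee^{[\xi_a-d]_+}\le1+\int_0^\infty e^ue^{-2(u+d)}\,du=1+e^{-2d}.$$

Maxima and positive parts are subadditive, so
$$S^{4,2d}(a;c)\le S^{3,d}(a;m)+[\xi_a-d]_+\le\eta L(m)-\eta H_a(\underline m)+[\xi_a-d]_+ .$$
The term $L(m)$ does not depend on $a$. Hence
$$G_I^{4,2d}(p)\le L(m)+\frac1\eta\ln\sum_ap(a)\,e^{-\eta H_a(\underline m)}\,e^{[\xi_a-d]_+}.$$
The numbers $H_a(\underline m)$ are deterministic, and $\mathbb EL(m)=\mathbb EL(c)$. Jensen's inequality for the logarithm now gives
$$\mathbb E\,G_I^{4,2d}(p)\le\mathbb EL(c)-\Phi(\underline m)+e^{-2d}/\eta . \tag{6}$$
Add (5) and (6), and use $e^{-2d}\le e^{-d}$. $\square$

*Proof of Lemma 4.5.* Until round $\tau$ the learner plays $\mu^c$, and the environment does not see the seed. So $(\tau,h_\tau)$ has the same law in both runs. Condition on $\tau=s<T$ and on $h_s$. This fixes the prior $p$ of Step 2. Both continuations satisfy the mean condition of Lemma 4.4 on every remaining block.

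Let $(s_j,s_j']$ be the epoch containing $s+1$. Splitting partial sums at $s$ gives
$$S^{4,2\Lambda}_{(s_j,s_j']}(a)\le S^{4,2\Lambda}_{(s_j,s]}(a)+S^{4,0}_{(s,s_j']}(a).$$
By the choice of $p$, this implies $Y_{s_j'}-Y_s\le G^{4,0}_{(s,s_j']}(p)$. On each later epoch $I$, the credit grows by exactly $G_I^{4,2\Lambda}(\mathrm{unif})$.

Apply Lemma 4.4 with $d=0$ on the first block and $d=\Lambda$ on the later ones. Take $\mathbb P'$ to be the learner's continuation and $\mathbb P$ the baseline's. By (2), the error terms sum to at most $E+2/\eta(s+1)+1$. Replacing $\hat\mu^t$ by $\mu^t$ adds at most 1, by Lemma 4.3. Under the conditioning, therefore,
$$\mathbb E\sum_{t>s}\langle c^t,\mu^t\rangle\le\mathbb E^c\Big[\sum_{t>s}\langle c^t,\mu^c\rangle-(Y_T-Y_s)\Big]+F_s .$$
Average over $(\tau,h_\tau)$. $\square$

### A.4 The cost of waiting: Lemma 4.6

*Proof.* Let $I$ be an initial part of epoch $j$. Keeping only arm $a$ in the soft maximum gives
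$$G_I^{4,2\Lambda}(\mathrm{unif})\ge\sum_{r\in I}x_r(a)-4\eta_j|I|-\frac{2\Lambda+\ln A}{\eta_j}\ge\sum_{r\in I}x_r(a)-\frac{7\Lambda}{\eta_j}.$$
Summing the geometric series over epochs,
$$X_t\le Y_t+14\Lambda/\eta(t). \tag{7}$$
If $t\le16\Lambda$, then $X_t\le t\le4\sqrt{\Lambda t}$. This gives both pathwise claims for such times. If $t>16\Lambda$, the first claim follows from (2) and (7).

Now let $\tau>16\Lambda$. Since $\pi_{\tau-1}<U<1$, the recursion for $\pi$ has not been clipped. Using $\ln(1+y/F)\ge y/(F+1)$ for $y\in[0,1]$, and the monotonicity of $F_t$,
$$\Theta\ge\sum_{t<\tau}\ln\Big(1+\frac{y_t}{F_t}\Big)\ge\frac{Y_{\tau-1}}{F_{\tau-1}+1}.$$
We have $F_0=E+10$, so $\Theta\le\ln((E+10)/B)\le\Lambda$. Since $1/\eta(\tau)\ge4$,
$$Y_\tau\le1+\Big(E+3+\frac2{\eta(\tau)}\Big)\Theta\le E\Theta+\frac{3\Lambda}{\eta(\tau)}.$$
With (7) and (2), this gives $X_\tau\le E\Theta+17\Lambda/\eta(\tau)\le E\Theta+34\sqrt{\Lambda\tau}$.

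Finally, $\mathbb E\Theta=\ln(1/\pi_0)-1+\pi_0$. Hence
$$E\cdot\mathbb E\Theta\le E\ln\frac{E+10}B-E+B\le\psi+10.\qquad\square$$

### A.5 Proof of Theorem 4.2 and Corollary 4.3

**Safety.** In the baseline run, the losses are independent of $U$. Given these losses, $\tau=s<T$ has probability $\pi_s-\pi_{s-1}$, where $\pi_{-1}=0$. The update for $\pi$ gives
$$\sum_{s=0}^{T-1}(\pi_s-\pi_{s-1})F_s\le B+\sum_{s=1}^{T-1}\pi_{s-1}y_s .$$
Exchanging the order of summation gives
$$\sum_{s=0}^{T-1}(\pi_s-\pi_{s-1})(Y_T-Y_s)=\sum_{t=1}^T\pi_{t-1}y_t .$$
Subtracting and applying Lemma 4.5 yields $\mathcal C(\mu^c)\le B$.

**Adversarial regret.** By Lemma 4.3, the realized regret is at most $X_\tau+3\sqrt{T\Lambda}$. Lemma 4.6 then gives
$$\mathcal R_{\rm exp}\le\psi+10+37\sqrt{T\Lambda}\le\psi+40\sqrt{T\Lambda},$$
because $T\Lambda\ge12$. The policy regret bound follows from (1).

**Stochastic regret.** On an i.i.d. instance, $\mathcal C(\mu^c)=\mathcal R(\mu^c)$. If $g=0$, this equals the pseudo-regret, so safety gives the claim.

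Let $g>0$. By Wald's identity, the pseudo-regret before departure is $R_0=\mathbb E\sum_{t\le\tau}x_t(a^\star)=g\,\mathbb E\tau$. Lemma 4.6 and Jensen's inequality give
$$R_0\le\psi+10+k\sqrt{R_0},\qquad k=34\sqrt{\Lambda/g}.$$
Hence $R_0\le\psi+10+k\sqrt{\psi+10}+k^2$. The rounds after departure add at most $8\Lambda/\Delta$, by Lemma 4.3. $\square$

*Proof of Corollary 4.3.* Since $B\le bE$, the quantity $\psi$ is at least a positive constant times $E\ln(eE/B)$. Also $\Lambda=O(\log T)$. For fixed $g>0$, we have $N=O(T^\gamma\log T)=o(T)$.

So the error terms in Theorem 4.1, and in the stochastic bound of Theorem 4.2, are $o(\psi)$. This proves part 1. Under the conditions of part 2, $\sqrt{T\Lambda}=o(\psi)$ as well. The matching lower bounds come from Theorem 4.1 applied to $\nu_0$. $\square$

### A.6 The variant in Remark 4.2

Make three changes to DEPART. Build the epochs with $\Lambda^2$ in place of $\Lambda$. Use $d=\Lambda$ on the first block too. Set $F_s=E+2+2\Lambda/\eta(s+1)$.

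The last inequality in (2) still holds. Since $G\ge0$, Lemmas 4.2 and 4.3 give
$$\sum_t\langle c^t,\mu^t-\mu^c\rangle\le1+\sum_je^{-\Lambda}/\eta_j\le2 .$$
Since $G^{4,0}\le G^{4,2\Lambda}+2\Lambda/\eta$, Lemma 4.5 holds with the new fee. The safety proof is then unchanged.

In Appendix A.4 we now have $\eta_j^2|I_j|\le\Lambda^2$ and $\Theta\le2\Lambda$. The same computation gives $X_\tau\le E\Theta+O(\Lambda^2/\eta(\tau))$. After the first epoch, $1/\eta(\tau)\le2\sqrt\tau/\Lambda$. Within the first epoch, $X_\tau\le\tau\le4\Lambda\sqrt\tau$. Thus
$$X_\tau\le E\Theta+O(\Lambda\sqrt\tau),\qquad E\cdot\mathbb E\Theta\le\psi+2+8\Lambda .$$
The regret bounds follow as in Appendix A.5. $\square$

### A.7 Proof of Theorem 4.4

On $\nu_0$, let $\sigma$ be the first round with $\beta_\sigma>0$, or $\infty$ if there is none. It depends only on the seed. Each round before $\sigma$ costs regret at least $g\ge1/2$.

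Let *environment $n$* follow $\nu_0$ through round $n$ and then use $c^t=(E/T)\,\mathbb 1\{\sigma\le n\}\,\mathbf 1$. It is $E$-controlled. For a frozen seed with $\sigma\le n$,
$$\mathcal C(\mu^c)\ge E(1-n/T)-(n-\sigma+1). \tag{8}$$

**Part 1.** Regret $R<T/2$ forces $\sigma\le\min\{T,2R+1\}$. Apply (8) with $n=\sigma$.

**Part 2.** The numbers $q_n$ do not depend on the horizon. Fix $n$ in Lemma 4.1, divide by $C_ET^\gamma$, and take the lower limit as $T\to\infty$. This gives $q_n\le b$. So every round contributes regret at least $(1-b)g$.

**Part 3, lower bound.** Put $w=\lfloor E/4\rfloor\ge E/8$. If $n\le T/2$ and $n-w<\sigma\le n$, the right side of (8) is at least $E/4>B$. Hence $\mathbb P(n-w<\sigma\le n)\le\delta$ for all $n\le T/2$.

Take $n=\min\{w\lfloor1/(2\delta)\rfloor,\lfloor T/2\rfloor\}$. Covering $(0,n]$ by such windows gives $\mathbb P(\sigma\le n)\le\delta\lceil n/w\rceil\le1/2$. The regret is therefore at least $n/4\ge\frac1{128}\min\{E/\delta,T\}$.

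**Part 3, upper bound.** We first show that $Y_T$ concentrates in the baseline run. Let $\bar Y$ be its value on the deterministic sequence $\underline m$.

An epoch's credit is 1-Lipschitz in the partial sums of the $x_t(a)$, in the maximum norm. Replacing conditional means by $\underline m$ changes each partial sum in $I_j$ by at most $\sum_{t\in I_j}\varepsilon_t$. By Hoeffding's lemma and Ville's inequality, the centered partial sums of one arm in $I_j$ stay within $\pm2\sqrt{|I_j|\Lambda}$, except with probability $2e^{-2\Lambda}$. Also $\sum_j\sqrt{|I_j|}\le3\sqrt T$. A union bound gives
$$|Y_T-\bar Y|\le\rho:=E+6\sqrt{T\Lambda} \tag{9}$$
except with probability $2ATe^{-2\Lambda}$.

Let $\bar F=F_{T-1}+1\le3(T+10)$, and let $M=2\rho+\bar F=O(E+\sqrt{T\Lambda})$. The learner draws $\theta$ uniformly from $[0,M/\delta]$ and departs at the first $s<T$ with $Y_s\ge\theta$. It then follows Steps 2 and 3. Note that $Y_\tau\le\theta+1$.

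Freeze $\theta$ and apply Lemma 4.5. Its integrand is always at most $\bar F$. On the event (9), the integrand is zero if $\theta>\bar Y+\rho$, and nonpositive if $\theta<\bar Y-\rho-\bar F$. So, for every $\theta$ outside an interval of length $M$,
$$\mathcal C(\mu^c)\le2ATe^{-2\Lambda}\bar F\le B .$$
That interval has probability at most $\delta$, so the learner is $(B,E,\delta)$-safe. By Lemmas 4.3 and 4.6, its realized regret is at most $M/\delta+1+31\sqrt{T\Lambda}$. $\square$
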